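# A note on multiple unicast one path short of guaranteed feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ unit-rate unicast sessions in a directed acyclic network with unit capacity edges, and let $k_i$ be the maximum flow of session $i$. Huang and Ramamoorthy observed that routing always succeeds at connectivity level $[k_1\dots k_n]=[n\dots n]$, and asked which other levels guarantee a network code. We show that $[n-1\ \dots\ n-1\ \ n\ \ n]$ does, for every $n\ge3$. Our main result is that one path fewer makes the problem as hard as network coding in general. Any acyclic network coding problem with unit rates and capacities can be simulated, for all large enough $n$, by an instance of level $[n-1\ \dots\ n-1\ \ n]$, or of any lower level with positive entries. When $n$ is part of the input, feasibility at these levels is therefore undecidable, for linear codes, for general zero-error codes and for codes with vanishing error. The proof reduces network coding to two unicast sessions, one of which has unit rate, without using fractional capacities.

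## I. Introduction

Maximum flows decide whether a multicast connection can be supported [1]. For multiple unicast they do not, but they do give sufficient conditions that are easy to check. Huang and Ramamoorthy [2] studied such conditions in terms of the *connectivity level*, the vector of maximum flows of the individual sessions. They proved that $n$ unit-rate sessions can be routed at level $[n\dots n]$ [2, Theorem III.1], and that two sessions with rates $\{1,k\}$ can be coded at level $[1\ \ k+1]$ [2, Lemma IV.9]. For three sessions with $1\le k_i\le3$, they showed that a level guarantees feasibility exactly when at least two entries equal 3. Further levels for three sessions are settled in [3].

The counter-examples in these papers are simple. Each is a small cut or is derived from one network of Erez and Feder [4]. One might therefore hope to lower the required connectivity by a path and recognize the exceptions with an additional test. In this note we show that no such test exists, however much time it is allowed.

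Solvability of unrestricted networks is known to be undecidable, by work of Kühne and Yashfe [5] for linear codes and of Li [6] for general codes. Yashfe [7] proved an approximate analogue for matroids. These results place no requirement on connectivity. The closest work to ours is that of Kamath, Anantharam, Tse and Wang [8], who reduce the solvability of $k$ unit-rate sessions to that of two sessions with rates $\{k-1,k\}$. Both rates grow in their reduction, whereas we need one of them to equal the capacity of a single edge. Rescaling does not achieve this, because it creates fractional capacities. Indeed, there are positive results for unit rates: Wang and Shroff [9] characterize the rate pair $\{1,1\}$, and Zeng, Cadambe and Médard [10] characterize $\{k,1\}$ in a special class of networks.

### A. Main Contributions

Let $\mathcal L_n$ be the set of levels $[k_1\dots k_n]$ with $1\le k_i\le n$ and at most one entry equal to $n$. Thus $\mathcal L_3$ consists of the three-session levels shown to be infeasible in [2].

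- We simulate any acyclic network with unit rates and capacities by two unicast sessions with rates $\{1,k\}$ and level $[1\ \ k]$, where $k$ is polynomial in the size of the network (Theorem IV.6). This is one path short of [2, Lemma IV.9], and it lowers one of the two rates in [8] to one.
- We obtain the same simulation with $n$ unit-rate sessions at any prescribed level in $\mathcal L_n$, provided $n$ exceeds a polynomial in the size of the network (Theorem IV.7). In particular, feasibility at level $[n-1\ \dots\ n-1]$ is undecidable when $n$ is part of the input (Theorem V.3).
- We show that this boundary is exact: the largest level in $\mathcal L_n$ becomes always feasible when a second entry is raised to $n$ (Theorem III.2).

Section II fixes the model. Section III proves the feasibility result, Section IV gives the simulation, and Section V derives undecidability. Section VI lists open questions.

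## II. Preliminaries

An *instance* consists of a directed acyclic graph with unit capacity edges, source-terminal pairs $s_i-t_i$ and integer rates $R_i$. Parallel edges are allowed. Source $s_i$ holds $R_i$ unit messages intended for $t_i$, and all unit messages are independent and uniform. Each edge carries one symbol from an alphabet $\mathcal A$ of size $q\ge2$, computed from the information at its tail. We use three notions of feasibility.

- A *solution with alphabet size $q$* delivers all messages without error, with each unit message ranging over $\mathcal A$.
- A *linear solution of length $T$* over a finite field $F$ is a solution with $\mathcal A=F^T$ in which all operations are $F$-linear.
- The instance is *asymptotically feasible* if it has a sequence of codes with $q\to\infty$ and error probability tending to zero, in which each unit message takes $M\le q$ values and $\log M/\log q\to1$. This says that the rates lie in the Shannon capacity region.

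A set function is *almost entropic* if it is a limit of joint entropy functions of finite random variables. These functions form a closed convex cone [11]. We write $h(U\mid V)=h(U\cup V)-h(V)$, and say that $V$ *determines* $U$ if this is zero. A conditional entropy function is a convex combination of entropy functions. Hence $h(\cdot\mid V)$ is almost entropic whenever $h$ is.

The problems that we simulate may have arbitrary demands.

**Definition II.1 (General network).** A general network $N$ has variables $1,\dots,\ell$. The first $m\ge1$ are messages. Each variable $a>m$ is an edge, with a nonempty input set $\mathrm{In}(a)\subseteq\{1,\dots,a-1\}$. There are $r$ demands $(S,i)$, each requiring message $i$ to be recovered from a nonempty set $S$ of variables. The *constraints* of $N$ are the demands and the pairs $(\mathrm{In}(a),a)$. We put
$$k_0=m\ell+r.$$

Every acyclic network with unit capacities and unit-rate messages has this form, apart from trivial cases. An edge without inputs can be deleted, and a demand without inputs cannot be met.

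**Definition II.2 (Realization).** A realization of $N$ over a finite abelian group $P$ is a finite set $\Omega$ with maps $\eta_1,\dots,\eta_\ell:\Omega\to P$ such that $(\eta_1,\dots,\eta_m)$ is injective and $\eta_a$ is a function of $\eta_S=(\eta_b)_{b\in S}$ for every constraint $(S,a)$.

A solution of $N$ with alphabet size $p$ is the same thing as a realization with $|P|=p$ and $|\Omega|=p^m$. It is linear of length $T$ if $P=F^T$, $\Omega=F^{mT}$ and the $\eta_a$ are linear. The local operations can then be taken linear, since a linear map that is a function of other linear maps is a linear function of them.

An *almost entropic solution* of $N$ is an almost entropic $f$ on $\{1,\dots,\ell\}$ with $f(a)\le1$ for all $a$, with $f(1,\dots,m)=m$, and with $f(a\mid S)=0$ for every constraint $(S,a)$.

**Definition II.3 (Simulation).** An instance *simulates* $N$ if all of the following hold.

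1. For every $q\ge2$, it has a solution with alphabet size $q$ if and only if $q=p^m$ for an integer $p$ and $N$ has a solution with alphabet size $p$.
2. For every finite field $F$ and every $T$, it has a linear solution of length $T$ over $F$ if and only if $m$ divides $T$ and $N$ has one of length $T/m$ over $F$.
3. It is asymptotically feasible if and only if $N$ has an almost entropic solution.

## III. Multiple unicast with two sessions of connectivity $n$

We start with the easier side of the boundary. The method is that of [2], [3]: code two sessions at a time, using generic coefficients and precoding, and then share time among pairs.

**Lemma III.1.** Let $k\ge2$. A two-session instance with rates $\{k-1,2\}$ and level at least $[k\ \ k+1]$ has a linear solution of length one over every sufficiently large field.

*Proof.* By the algebraic framework of [1], the local coefficients can be chosen so that a $k\times k$ transfer matrix from $s_1$ to $t_1$ and a $(k+1)\times(k+1)$ transfer matrix from $s_2$ to $t_2$ are both invertible. After inverting them, the terminals have
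$$Y_1=x_1+Ax_2,\qquad Y_2=x_2+Bx_1,\qquad x_1\in F^k,\quad x_2\in F^{k+1}.$$
We look for columns $v,v'$, rows $u,u'$ and a nonzero row $\varphi$ such that

- (a) $Av=0$ and $uB=0$;
- (b) $u'B$ is a multiple of $\varphi$;
- (c) $Av'=0$ or $\varphi Av'\ne0$;
- (d) $u'\Delta v'\neq0$, where $\Delta=(uv)I-vu$.

Given these, $s_1$ sends $x_1\in\ker\varphi$ and $s_2$ sends $x_2=\alpha v+\beta v'$. Terminal $t_2$ obtains $uY_2=ux_2$ and $u'Y_2=u'x_2$. This system in $(\alpha,\beta)$ has determinant $u'\Delta v'\ne0$. Terminal $t_1$ sees $x_1+\beta Av'$. By (c), either there is no interference or $\varphi Y_1$ reveals $\beta$.

Suppose first that $BA\ne0$. The shapes of $A$ and $B$ give nonzero $u,v$ satisfying (a). Then $\Delta\ne0$, because $vu$ has rank one. Over a large field we can choose $u',v'$ so that both $u'\Delta v'$ and $u'BAv'$ are nonzero. Take $\varphi=u'B$.

Now suppose that $BA=0$, so that $\operatorname{rank}A+\operatorname{rank}B\le k$. The kernel $V$ of $A$ and the left kernel $U$ of $B$ then satisfy $\dim U+\dim V\ge k+2$. Hence there are $u\in U$ and $v\in V$ with $uv\ne0$. The right and left kernels of $\Delta$ are spanned by $v$ and $u$. If $\dim V\ge2$, take $v'\in V$ independent of $v$, choose $u'$ to satisfy (d), and choose $\varphi$ to satisfy (b). Otherwise $\dim U\ge2$. Take $u'\in U$ independent of $u$, choose $v'$ to satisfy (d), and choose $\varphi$ to satisfy (c). ∎

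**Theorem III.2.** Let $n\ge3$. An instance with $n$ unit-rate sessions and level at least $[n-1\ \dots\ n-1\ \ n\ \ n]$ has a linear solution of length $2(n-2)$ over every sufficiently large field.

*Proof.* Give one time unit to each pair $(i,j)$ with $i\le n-2$ and $j\in\{n-1,n\}$. In that time unit, Lemma III.1 with $k=n-1$ delivers $n-2$ symbols of session $i$ and two symbols of session $j$. Every session receives $2(n-2)$ symbols in total. ∎

## IV. Simulation of a general network

Fix a general network $N$ and an integer $k\ge k_0$. We first build an instance in which $s_1$ holds one unit message $W$ and $s_2$ holds a tuple $X$ of $k$ unit messages.

The idea is to split $W$ into $m$ pieces that act as the messages of $N$. This calls for edges of capacity $1/m$, which the model does not provide. We obtain their effect from the second session, by making $m$ of its paths share a single detour.

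### A. Conversion procedure

The graph is described by distinguished edges called *signals*. The notation $x\leftarrow y,y'$, or "$x$ reads $y$ and $y'$", means that connecting edges run from the heads of $y$ and $y'$ to the tail of $x$. A signal that reads $W$ has a connecting edge from $s_1$. Terminals read signals in the same way. In any code, a signal is a function of what it reads. Conversely, any such functions can be implemented by letting the connecting edges copy.

Exactly $k$ signals leave $s_2$. We call them *keys*. Terminal $t_2$ reads exactly $k$ signals, which we call *returns*. Apart from the common tail $s_2$ of the keys, all endpoints of signals are distinct new nodes. The graph is assembled from the following gadgets. Each has its own keys and an equal number of its own returns.

*1) Throttle.* It has an input set $U$, keys $K_1,\dots,K_m$, returns $D_1,\dots,D_m$ and output $e_m$:
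$$
\begin{aligned}
g&\leftarrow K_1,\dots,K_m, & e_1&\leftarrow U,K_1,\\
D_j&\leftarrow e_j,g\quad(1\le j\le m),\qquad & e_j&\leftarrow e_{j-1},K_j\quad(2\le j\le m).
\end{aligned}
$$

*2) Test.* It has an input $u$, a set $Y$ of side inputs, a key $K$, a return $D$ and output $u'$:
$$z\leftarrow u,K,\qquad D\leftarrow z,Y,\qquad u'\leftarrow z,K.$$
This is a butterfly. The use of butterflies to enforce demands follows [8].

*3) Decoy.* It has keys $K,K'$ and returns $o_2,o_4$:
$$o_1\leftarrow W,K,\qquad o_2\leftarrow o_1,W,\qquad o_3\leftarrow o_2,K',\qquad o_4\leftarrow o_3,W.$$
Terminal $t_1$ reads $o_1,o_3,o_4$. This is the network of [4] and [2, Lemma IV.2]. It supplies three $s_1-t_1$ paths that will prove useless.

*4) Wire.* This is a single key that is also a return.

The gadgets are placed in the following order.

- For $a=1,\dots,\ell$, place a throttle and call its output $y_a$. Its input set is $\{W\}$ if $a\le m$, and $y_{\mathrm{In}(a)}$ if $a>m$.
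- For each message $i$, pass $y_i$ through a chain of tests, one for each demand $(S,i)$. The test for $(S,i)$ has side inputs $y_S$. Call the end of the chain $\hat y_i$, with $\hat y_i=y_i$ if the chain is empty. Terminal $t_1$ reads $\hat y_1,\dots,\hat y_m$.
- Place $J=\lfloor(k-k_0)/2\rfloor$ decoys, followed by a wire if $k-k_0$ is odd.

Call the resulting instance $G(N,k)$, and call its throttles and tests the *core*. No gadget reads a later one, so the graph is acyclic.

The paths $K_j\to e_j\to D_j$, $K\to z\to D$, $K\to o_1\to o_2$ and $K'\to o_3\to o_4$, together with the wire if present, are edge-disjoint. So the $s_2-t_2$ maximum flow is exactly $k$. The $s_1-t_1$ maximum flow is at least $1+3J$. One path runs through $y_1$ and $\hat y_1$, and each decoy adds paths through $o_1$, through $o_2\to o_3$, and through $o_4$.

### B. Code assignment procedure

**Lemma IV.1.** A realization of $N$ on $\Omega$ over $P$ yields a zero-error code for $G(N,k)$ with $\mathcal A=P^m$, $W\in\Omega$ and $X\in\mathcal A^k$. The code is linear if the realization is a linear solution.

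*Proof.* Since $|\Omega|\le|P|^m$, the message $W$ fits on an edge. Let the keys be the components of $X$.

In throttle $a$, let $e_j$ be $K_j$ with its first coordinate replaced by $\eta_a(W)$. For $j=1$ this value is computed from $W$ or from the first coordinates of $y_{\mathrm{In}(a)}$. For $j>1$ it is copied from $e_{j-1}$. Let $g$ list the $m$ displaced coordinates. Then $D_j=K_j$ can be computed from $e_j$ and $g$.

In a test for $(S,i)$, the first coordinate of the input is $\eta_i(W)$. Put $z=K+(\eta_i(W),0,\dots,0)$ and $u'=z-K$. Since $y_S$ determines $\eta_i(W)$, we can set $D=K$.

In a decoy, put $o_1=o_2=K$ and $o_3=o_4=K'$. Terminal $t_2$ now receives $X$. Terminal $t_1$ receives $\eta_1(W),\dots,\eta_m(W)$, which determine $W$. ∎

The next lemma uses the fact that all pieces of $W$ start at one node. Chan and Grant [12] showed that almost entropic functions describe capacity when the sources are collocated, and the argument below is of that kind.

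**Lemma IV.2.** If $N$ has an almost entropic solution $f$, then $G(N,k)$ is asymptotically feasible.

*Proof.* Fix a small $\delta>0$. Choose random variables $\xi_1,\dots,\xi_\ell$ with $|H(\xi_S)-f(S)|\le\delta$ for all $S$, and take $L$ independent samples. Let $\Omega$ be the set of outcomes $\omega=(\omega_1,\dots,\omega_\ell)$ such that
$$2^{-L(f(S)+2\delta)}\le\Pr(\omega_S)\le2^{-L(f(S)-2\delta)}\quad\text{for all }S.$$
For large $L$ this set has probability at least $1/2$, so $|\Omega|\ge2^{L(m-2\delta)-1}$. Each $\omega_a$ takes at most $2^{L(1+2\delta)}$ values on $\Omega$.

For a constraint $(S,a)$ we have $f(S\cup\{a\})=f(S)$. So at most $2^{4L\delta}$ values of $\omega_a$ occur in $\Omega$ with any given $\omega_S$. Let $\tau(\omega)$ record, for every constraint, the position of $\omega_a$ among these values. Put $\eta_a(\omega)=(\omega_a,\tau(\omega))$.

For every constraint, $S$ is nonempty, so $\eta_S$ determines $\tau$ and hence $\eta_a$. In particular, $\eta_1,\dots,\eta_m$ determine $\omega$. After relabeling values, this is a realization over $\mathbb Z_p$ with
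$$p=\left\lceil2^{L(1+2\delta+4\delta(\ell+r))}\right\rceil.$$
Apply Lemma IV.1 with $q=p^m$, and restrict each component of $X$ to $M=|\Omega|$ values. Letting $L\to\infty$ and then $\delta\to0$ gives $\log M/\log q\to1$. ∎

### C. Converse for zero-error codes

**Lemma IV.3.** In any solution of $G(N,k)$, the tuple of keys is a bijective function of $X$, and the returns depend on the keys but not on $W$. Once the keys of all earlier gadgets are fixed, the returns of a gadget are a bijective function of its own keys.

*Proof.* For fixed $W$, the map from $X$ to the returns is an injection of $\mathcal A^k$ into itself that factors through the keys. Both factors are therefore bijections. The decoder at $t_2$ is the inverse of this map for every $W$, so the map does not depend on $W$.

The returns of any initial segment of the gadget order depend only on the keys of that segment. They take all possible values, and there are as many returns as keys. So this dependence is bijective. Comparing two consecutive initial segments gives the last claim. ∎

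**Lemma IV.4.** If $G(N,k)$ has a solution with alphabet size $q$, then $p=q^{1/m}$ is an integer and $N$ has a solution with alphabet size $p$. If the first solution is linear of length $T$ over $F$, then $m$ divides $T$ and the second can be taken linear of length $T/m$ over $F$.

*Proof.* We fix the keys of the core one gadget at a time, in order. This turns every core signal into a function of $W$.

*Throttles.* Suppose that the earlier keys are fixed. For a value $\kappa\in\mathcal A^m$ of the throttle's keys, let $E_j(\kappa)$ be the set of values of $e_j$ as $W$ varies. Consider the box
$$\{g(\kappa)\}\times E_1(\kappa)\times\dots\times E_m(\kappa)\subseteq\mathcal A^{m+1}.$$
The return $D_j$ is computed from $(e_j,g)$ alone and does not depend on $W$. Thus any point of the box determines $D_1,\dots,D_m$, and by Lemma IV.3 it determines $\kappa$. The $q^m$ boxes are therefore disjoint, and one of them has at most $q$ points.

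Fix such a $\kappa$. Now $e_j$ is a function of $e_{j-1}$, so $|E_m|\le\dots\le|E_1|$ and $|E_m|^m\le q$. Doing this for every throttle, we obtain
$$y_a\text{ takes at most }q^{1/m}\text{ values},\qquad a=1,\dots,\ell.\tag{1}$$
Also, $y_a$ is now a function of $y_{\mathrm{In}(a)}$ for $a>m$.

*Tests.* Suppose that the earlier keys are fixed, and write $D=\psi(z,y_S)$. For each value of $W$, varying the test's key leaves $y_S$ unchanged and makes $D$ take all $q$ values. So $\psi(\cdot,y_S)$ is a permutation for every value of $y_S$ that occurs.

Fix the key arbitrarily. Then $D$ is constant, so $z$ is a function of $y_S$. The output $u'$ is therefore both a function of $y_S$ and a function of $u$. Following each chain, we obtain
$$\hat y_i\text{ is a function of }y_i,\text{ and a function of }y_S\text{ for every demand }(S,i).\tag{2}$$

*Decoys.* The return $o_2$ does not depend on $W$, so neither does $o_3$. The return $o_4$ is computed from $(o_3,W)$, and replacing $W$ by a constant leaves it unchanged. So $o_4$ is a fixed function of $o_3$.

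For fixed $W$, the pair $(o_1,o_3)$ determines both returns, and hence both keys. It therefore takes all $q^2$ values as the decoy's keys vary. Consequently the set of triples $(o_1,o_3,o_4)$ that $t_1$ can observe is the same for every $W$.

*Conclusion.* Suppose that two values of $W$ gave the same $(\hat y_1,\dots,\hat y_m)$. Suitable decoy keys would then make all inputs of $t_1$ agree. Every assignment of keys arises from some $X$, so this contradicts correct decoding. Hence $(\hat y_1,\dots,\hat y_m)$ takes $q$ values.

By (1) and (2), each of $\hat y_i$ and $y_i$, for $i\le m$, must take exactly $p=q^{1/m}$ values. So they determine each other, and (2) shows that $y_i$ is a function of $y_S$ for every demand $(S,i)$. After relabeling values, the maps $y_a$ form a realization with $|P|=p$ and $|\Omega|=p^m$.

If the code is linear, then $E_j(\kappa)$ is a translate of $E_j(0)$, so we may fix all core keys to zero. The $y_a$ are then linear maps on $F^T$. Their images have dimension at most $T/m$, with equality for $a\le m$. Embedding the images linearly in $F^{T/m}$ gives a linear solution. ∎

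### D. Converse for vanishing error

**Lemma IV.5.** If $G(N,k)$ is asymptotically feasible, then $N$ has an almost entropic solution.

*Proof.* For each code in the sequence, divide the joint entropies of $W$, $X$ and the signals by $\log q$. A subsequence converges to an almost entropic function $h$. Every signal has $h$-value at most one and is determined by what it reads. We also have $h(W)=1$, $h(X)=k$ and $h(W,X)=k+1$. By Fano's inequality, each terminal's message is determined by what that terminal reads.

Let $\mathbf K$ denote all the keys and $\mathbf D$ all the returns. Since $\mathbf D$ determines $X$ and $h(\mathbf D)\le k$, the two determine each other. Since $(W,\mathbf K)$ determines $X$, we have $k\le h(\mathbf K\mid W)\le h(\mathbf K)\le k$. As $X$ determines $\mathbf K$, these two also determine each other. It follows that
$$h(\mathbf D\mid\mathbf K)=0,\qquad h(W,\mathbf K)=h(W,\mathbf D)=k+1.\tag{3}$$
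In particular, $W$ and the individual returns are independent with value one each, and the same holds for $W$ and the keys.

Let $\mathbf K'$ and $\mathbf D'$ be the keys and returns of an initial segment of gadgets. Then $(W,\mathbf K')$ determines $(W,\mathbf D')$ and has the same $h$-value, so each determines the other. Therefore
$$h(R\mid W,\mathbf K')=|R|\quad\text{for every set }R\text{ of returns of later gadgets}.\tag{4}$$
Put $h'=h(\cdot\mid\mathbf K)$.

*Throttles.* We have
$$
\begin{aligned}
m\,h'(e_m)&\overset{(a)}{\le}\sum_jh'(e_j)\overset{(b)}{\le}\sum_jh(e_j\mid g,D_j)\\
&\overset{(c)}{=}\sum_j\big[h(e_j\mid g)-h(D_j\mid g)\big]\\
&\le m-h(D_1,\dots,D_m\mid g)\overset{(d)}{\le}1.
\end{aligned}
$$
Here (a) holds because $(e_j,\mathbf K)$ determines $e_m$, and (b) because $\mathbf K$ determines $g$ and $D_j$. Step (c) uses that $(e_j,g)$ determines $D_j$. Step (d) uses (3) and $h(g)\le1$. Thus $h'(y_a)\le1/m$ for all $a$. By construction, $h'(y_a\mid y_{\mathrm{In}(a)})=0$ for $a>m$.

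*Tests.* The side inputs $y_S$ are determined by $W$ and earlier keys, so (4) gives $h(D\mid y_S)=1$. Hence
$$h'(z\mid y_S)\le h(z\mid y_S,D)=h(z\mid y_S)-h(D\mid y_S)\le0.$$
Following each chain gives $h'(\hat y_i\mid y_S)=0$ for every demand $(S,i)$, as well as $h'(\hat y_i\mid y_i)=0$.

*Decoys.* In each decoy, $\mathbf K$ determines $o_2$, $o_3$ and $o_4$. So $(o_3,o_4)$ is independent of $W$, and
$$h(o_4\mid o_3)=h(o_4\mid o_3,W)=0.$$
The set $O$ of all decoy signals read by $t_1$ thus has $h(O)\le2J$.

Let $\mathbf K'$ be the keys of the core. Since $(O,W)$ determines the $2J$ decoy returns, (4) gives $h(O\mid W,\mathbf K')\ge2J$. Hence $O$ is independent of $(W,\mathbf K')$, which in turn determines $\hat y=(\hat y_1,\dots,\hat y_m)$. Therefore
$$h'(W\mid\hat y)\le h(W\mid\hat y,\mathbf K')=h(W\mid\hat y,\mathbf K',O)=0.$$

*Conclusion.* We now have
$$1=h'(W)\le h'(\hat y)\le\sum_{i\le m}h'(\hat y_i)\le\sum_{i\le m}h'(y_i)\le1.$$
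Equality holds throughout. So $h'(y_i\mid\hat y_i)=0$ for $i\le m$, and $h'(y_1,\dots,y_m)=1$. It follows that $h'(y_i\mid y_S)=0$ for every demand $(S,i)$. The function $f(S)=m\,h'(y_S)$ is an almost entropic solution of $N$. ∎

### E. Instances with a prescribed connectivity level

**Theorem IV.6.** Let $N$ be a general network, let $k\ge k_0$, and let $1\le c\le1+3\lfloor(k-k_0)/2\rfloor$. There is a two-session instance with rates $\{1,k\}$ and level exactly $[c\ \ k]$ that simulates $N$. It can be constructed in time polynomial in $k$.

*Proof.* For $G(N,k)$, Lemmas IV.1 and IV.4 give the first two parts of Definition II.3. Lemmas IV.2 and IV.5 give the third. Now move $W$ to a new source joined to $s_1$ by $c$ parallel edges. This makes the first maximum flow equal to $c$ and affects none of the three notions of feasibility. The time bound is clear from the construction. ∎

For fixed $N$, the permitted range of $c$ extends to $3k/2-O(1)$. Up to the additive constant, this is the range in which [3, Theorem 5] gives infeasible instances for these rates.

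**Theorem IV.7.** Let $N$ be a general network and let $n\ge3k_0+4$. For every level in $\mathcal L_n$ there is an instance with $n$ unit-rate sessions and exactly that level that simulates $N$. It can be constructed in time polynomial in $n$.

*Proof.* Order the sessions so that $k_1,\dots,k_{n-1}\le n-1$. The assumption on $n$ gives
$$1+3\left\lfloor\frac{n-1-k_0}{2}\right\rfloor\ge1+\frac{3(n-2-k_0)}{2}\ge n.$$
So Theorem IV.6 applies with $k=n-1$ and $c=k_n$. Let its unit-rate session be session $n$.

Replace its other session by $n-1$ unit-rate sessions. Session $i$ has a new source joined to the old node $s_2$ by $k_i$ parallel edges, and a new terminal fed from the old node $t_2$ by $k_i$ parallel edges. Its maximum flow is $\min(k_i,n-1)=k_i$.

A code for the two-session instance extends to the new instance by forwarding. Conversely, the old nodes $s_2$ and $t_2$ can carry out the operations of the new sources and terminals themselves. Both conversions preserve the alphabet, linearity and the error probability. ∎

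## V. Undecidable connectivity levels

We use the following known results.

**Theorem V.1 ([5], [6], [7]).** No algorithm decides any of the following.

- (a) Whether a general network has a solution with some alphabet size [6, Theorem 22].
- (b) Whether a general network has a linear solution over some finite field and of some length [5].
- (c) Whether the rank function of a finite matroid is almost entropic [7, Theorem 1, in its matroid form].

Part (c) has to be translated into a statement about networks. We adapt the matroid construction of El Rouayheb, Sprintson and Georghiades [13].

**Lemma V.2.** Given a matroid of rank $d\ge1$ with ground set $E$ and rank function $\rho$, one can compute a general network that has an almost entropic solution if and only if $\rho$ is almost entropic.

*Proof.* The messages are $X=(X_1,\dots,X_d)$ and $Z_a$ for $a\in E$. For each $a$ there is an edge $C_a$ with inputs $X$ and $Z_a$. For each basis $B$, every $X_i$ is demanded from $(C_B,Z_B)$. For each circuit $\Gamma$ and each $a\in\Gamma$, the message $Z_a$ is demanded from $(C_\Gamma,Z_{\Gamma\setminus a})$.

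Let $f$ be an almost entropic solution, and put $\sigma(S)=f(C_S\mid Z_E)$. Then $\sigma(a)\le1$ for all $a$, and $\sigma(B)\ge f(X\mid Z_E)=d$ for every basis $B$. So $\sigma(I)=|I|$ for every independent set $I$.

For a circuit $\Gamma\ni a$, the tuple $V=(C_{\Gamma\setminus a},Z_{\Gamma\setminus a})$ is determined by messages other than $Z_a$. So $f(Z_a\mid V)=1$, and the demand gives
$$f(C_a\mid V,Z_a)=f(C_a\mid V)-f(Z_a\mid V)\le0.$$
Hence $\sigma(a\mid\Gamma\setminus a)=0$. Every set thus has the same $\sigma$-value as a maximal independent subset of it. So $\rho=\sigma$, which is almost entropic.

Conversely, let $\rho$ be almost entropic, and choose random variables $\xi_a$ with $|H(\xi_S)-\rho(S)|\le\delta$ for all $S$. Compress $L$ independent samples of $\xi_a$ to an element $\zeta_a$ of a cyclic group of order $\lceil2^{L(1+2\delta)}\rceil$, with vanishing recovery error. By Fano's inequality, $H(\zeta_S)=LH(\xi_S)-o(L)$.

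Let the $Z_a$ be uniform on this group, independent of each other and of the $\zeta_a$. Put $C_a=\zeta_a+Z_a$, and put $X=\zeta_{B_0}$ for a fixed basis $B_0$. Divide all entropies by $L$, and take subsequential limits as $L\to\infty$ and then $\delta\to0$. In the limit the $\zeta_a$ have joint values $\rho$, the messages are independent, and every message and edge has value one. The $\zeta_a$ of a basis determine all the others, and each $\zeta_a$ in a circuit is determined by the rest of the circuit. So all constraints hold. ∎

**Theorem V.3.** Consider either of the following classes of instances.

1. Instances with $n$ unit-rate sessions and level $\mathbf k(n)$, where $n$ is part of the input and $\mathbf k(n)\in\mathcal L_n$ is any fixed computable choice. Examples are $[n-1\ \dots\ n-1]$ and $[n-1\ \dots\ n-1\ \ n]$.
2. Instances with two sessions, rates $\{1,k\}$ and level $[1\ \ k]$, where $k$ is part of the input.

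In each class it is undecidable whether an instance has a solution, whether it has a linear solution, and whether it is asymptotically feasible.

*Proof.* Given $N$, Theorem IV.7 or Theorem IV.6 computes a member of the class that simulates it. Apply parts (a) and (b) of Theorem V.1 for the first two questions. For the third, apply part (c) and Lemma V.2, noting that matroids of rank zero are trivially almost entropic. ∎

**Corollary V.4.** For all sufficiently large $n$, every level in $\mathcal L_n$ has a unit-rate instance that has a solution but no linear solution, over any finite field and of any length.

*Proof.* Dougherty, Freiling and Zeger [14] give a general network with these two properties. Apply Theorem IV.7 to it. ∎

## VI. Conclusions and Future Work

The routing guarantee $[n\dots n]$ of [2] can be lowered by coding to $[n-1\ \dots\ n-1\ \ n\ \ n]$. If one of the last two sessions loses a path, feasibility becomes undecidable, even though time sharing still gives every session rate $1-1/n$. The guarantee $[1\ \ k+1]$ for rates $\{1,k\}$ is sharp in the same sense.

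The construction spends new keys on every gadget, so the total rate grows with the simulated network. We have not proved undecidability for any fixed number of unit-rate sessions, and it would be interesting to know whether a bounded number suffices. We have also not classified the levels that have two or more entries equal to $n$ and some entries below $n-1$.

## References

[1] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, no. 5, 2003.

[2] S. Huang and A. Ramamoorthy, "A note on the multiple unicast capacity of directed acyclic networks," *IEEE ICC*, 2011. arXiv:1101.3285.

[3] S. Huang and A. Ramamoorthy, "On the multiple-unicast capacity of 3-source, 3-terminal directed acyclic networks," *IEEE/ACM Trans. Netw.*, vol. 22, no. 1, 2014. arXiv:1302.4474.

[4] E. Erez and M. Feder, "Improving the multicommodity flow rate with network codes for two sources," *IEEE J. Sel. Areas Commun.*, vol. 27, no. 5, 2009.

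[5] L. Kühne and G. Yashfe, "Representability of matroids by $c$-arrangements is undecidable," *Israel J. Math.*, vol. 252, 2022.

[6] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, no. 6, 2023. arXiv:2205.11461.

[7] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302, 2025.

[8] S. Kamath, V. Anantharam, D. Tse and C.-C. Wang, "The two-unicast problem," arXiv:1506.01105, 2015.

[9] C.-C. Wang and N. B. Shroff, "Pairwise intersession network coding on directed networks," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[10] W. Zeng, V. Cadambe and M. Médard, "On the tightness of the generalized network sharing bound for the two-unicast-Z network," *IEEE ISIT*, 2013.

[11] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inf. Theory*, vol. 43, no. 6, 1997.

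[12] T. H. Chan and A. Grant, "Network coding capacity regions via entropy functions," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, 2014.

[13] S. El Rouayheb, A. Sprintson and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[14] R. Dougherty, C. Freiling and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, 2005.
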